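\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\DI}{\mathrm{DI}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}[1]{\overline{#1}}

\title{\bf Integration in Two-Type Swap Schelling Games:\\ A Sharp Threshold at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask when stability forces segregation in Schelling's model. Strategic agents of two types fill the nodes of a connected graph, each wants at least a fraction $\tau$ of her neighbors to share her type, and two agents swap places when both gain. For $\tau=1$, it is known that in some games every equilibrium has only two agents who are exposed to the other type. We prove that tolerance rules this out on all graphs: for every fixed $\tau<1/2$, a game whose minority has $r$ agents has an equilibrium with $\Omega(r)$ exposed agents, and one can be found in polynomial time. Hence the price of stability for the degree of integration is bounded by a constant whenever each type makes up a constant share of the population. The same holds for $\tau=1/2$ on graphs of bounded degree, but not on all graphs. For every $\tau>1/2$, we construct arbitrarily large games with bounded degree and two equally large types in which there is no equilibrium, and others in which equilibria exist but all of them have only $O(1)$ exposed agents. Thus, for two types, $1/2$ is the exact threshold both for guaranteed stability and for guaranteed stable integration.
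\end{abstract}

\section{Introduction}
The lesson usually drawn from the model of \citet{S71} is that tolerance does not protect a society from segregation. Agents of two types live on a line or a grid, and an agent is content if at least a fraction $\tau$ of her neighbors are of her own type. Even when $\tau<1/2$, so that everybody accepts being in a local minority, the moves of the discontent agents can produce large homogeneous regions. This is a statement about where a particular process ends up. It leaves open whether the society had any alternative. If a stable integrated arrangement exists, then segregation is a failure of coordination, which a single intervention could repair. If there is none, then integration cannot last as long as agents are free to move.

Game-theoretic versions of the model \citep{CLM18,EGISV19} make it possible to separate these two explanations. In a \emph{swap Schelling game}, the agents fill the nodes of a graph, called the topology, and an assignment is an equilibrium if no two agents both gain by exchanging their locations. \citet{AEGV20} proposed to measure the diversity of an assignment by its \emph{degree of integration}, the number of agents who have a neighbor of another type. The \emph{integration price of stability} is the factor by which the best equilibrium falls short of the best assignment under this measure, so it is large exactly when stability itself forces segregation.

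Agarwal \emph{et al.}\ worked with $\tau=1$. They bounded the integration price of stability by a constant on the line, but showed that on a tree with $n$ nodes it can be $n/2$, which is the largest possible value. They also found a game without equilibria, observed that this example works for all $\tau>2/3$, and asked for which topologies and thresholds an equilibrium is guaranteed. For two types, equilibria always exist when $\tau\le 1/2$, because every profitable swap decreases the number of edges between the types \citep{CLM18}. However, this argument finds an equilibrium by reducing contact between the types, so it gives no reason to expect an integrated one.

\subsection{Our Contribution}
We consider two types of agents, all of them strategic, on an arbitrary connected topology with $n$ nodes and maximum degree $\Delta$. The smaller type has $r$ agents, and the game is \emph{balanced} if $r=n/2$.

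Our main result is that tolerant agents are never forced to segregate (Theorem~\ref{thm:main}). If $\tau<1/2$ and $r$ exceeds a bound that depends only on $\tau$, then there is an equilibrium whose degree of integration is $\Omega((1-2\tau)r)$, and it can be computed in polynomial time. Nothing is assumed about the topology beyond connectivity, and no agent ever benefits from a neighbor of the other type. To the best of our knowledge, the only previous constant bound on the integration price of stability for such agents is the one for the line.

This determines the order of magnitude of the integration price of stability (Theorems~\ref{thm:pos} and~\ref{thm:lower}). For fixed $\tau<1/2$, it is $O(\min\{n/r,\Delta\})$, and there are arbitrarily large games in which it is $\Omega(n/r)=\Omega(\Delta)$. For $\tau=1/2$, its worst-case value on large topologies of maximum degree $\Delta$ is $\Theta(\Delta)$, and without a degree bound it can be $n/2$.

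We then show that both guarantees fail as soon as $\tau$ exceeds $1/2$, even in balanced games whose maximum degree depends only on $\tau$ (Theorem~\ref{thm:intolerant}). Some of these games have no equilibrium, and in others the integration price of stability is $\Omega(n)$. The first statement closes the gap $1/2<\tau\le 2/3$, and so answers the threshold part of the question of Agarwal \emph{et al.}\ for two types: an equilibrium is guaranteed if and only if $\tau\le 1/2$. Table~\ref{tab:summary} summarizes the results for balanced games.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & $\tau<1/2$ & $\tau=1/2$ & $\tau>1/2$\\
\midrule
An equilibrium always exists & yes$^\ast$ & yes$^\ast$ & no\\
Integration price of stability, all topologies & $\Theta(1)$ & $\Theta(n)$ & $\Theta(n)$\\
Integration price of stability, bounded degree & $\Theta(1)$ & $\Theta(1)$ & $\Theta(n)$\\
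\bottomrule
\end{tabular}
\caption{Worst-case behavior of balanced games with two types, for fixed $\tau$. In the last row, the degree bound is a constant that is sufficiently large in terms of $\tau$. The starred entries are due to \citet{CLM18}. In the last column, \citet{AEGV20} obtained the first entry for $\tau>2/3$, and the analogue of the second for $\tau=1$ and types whose sizes differ by one.}
\label{tab:summary}
\end{table}

The proof of the main result is a discrete mountain pass argument. Suppose that all equilibria are segregated. We find two segregated configurations that are far apart, and follow the border between their basins of attraction, under a suitable local search, in the direction of smaller cuts. Submodularity of the cut function shows that this descent can stop only next to an equilibrium. But a segregated equilibrium captures everything next to it, and so cannot lie on the border.

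\subsection{Further Related Work}
Rigorous analyses of Schelling's random process include those of \citet{BIKK12} and \citet{IKLZ17}. For swap games, \citet{E+19} showed that profitable swaps can cycle when $\tau>1/2$; this does not by itself exclude equilibria. For $\tau=1$, \citet{BBLM20} proved that equilibria exist on almost regular graphs and on grids, and \citet{KBFN21} proved that deciding existence is NP-hard even when all agents are strategic. The integration price of stability has also been studied for single-peaked utilities \citep{BBLM22,FLMS23}. In that model, unlike ours, agents actively prefer a mixed neighborhood.

A set of nodes whose occupants are all content is a cohesive set in the sense of \citet{M00}, and for $\tau=1/2$ a partition into two such sets is known as an internal partition. Arguments based on extremal cuts are standard in this area \citep{St96}. In particular, \citet{BL16} obtained cohesive sets of about half the nodes from minimum bisections of regular graphs, and their treatment of $6$-regular graphs moves adjacent pairs of nodes, as we do in Lemma~\ref{lem:small}. \citet{ACKK23} showed that graphs of bounded degree have bisections that are internal up to $o(n)$ exceptional nodes. These results do not suffice for us, since we need exact stability, a prescribed size and a large boundary at the same time. Our descent is modeled on the proof of the confluence lemma of \citet{N42} and on the bivalence argument of \citet{FLP85}.

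\section{Preliminaries}
A \emph{game} consists of a simple connected graph $G=(V,E)$ with $n\ge3$ nodes, a \emph{threshold} $\tau\in(0,1]$, and $r$ red and $n-r$ blue agents, where $1\le r\le n/2$. We write $N(v)$ for the set of neighbors of a node $v$, $d_v$ for its degree, and $\co{A}$ for $V\setminus A$. An \emph{assignment} places one agent on every node. We describe it by the set $A$ of nodes occupied by either one of the types, so that $|A|\in\{r,n-r\}$.

The \emph{fraction} of an agent is the proportion $f$ of her neighbors that are of her type, and her utility is $\min\{f,\tau\}$. She is \emph{content} if $f\ge\tau$. A swap of two agents is \emph{profitable} if it strictly increases both utilities, that is, if both agents are discontent and both fractions strictly increase. An \emph{equilibrium} is an assignment without profitable swaps. Two agents of the same type merely exchange their fractions, so their swap is never profitable. Consequently, \emph{an assignment in which all agents of one type are content is an equilibrium}. If two non-adjacent agents of different types swap, and their fractions were $f$ and $f'$, then their new fractions are $1-f'$ and $1-f$, respectively.

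For any set $A\subseteq V$, let $\partial A$ be the set of members of $A$ that have a neighbor in $\co A$. The nodes in $\partial A\cup\partial\co A$ are \emph{exposed} by $A$, and their number is the \emph{degree of integration} $\DI(A)$. Let $\OPT$ be the largest degree of integration of an assignment. If the game has an equilibrium, its \emph{integration price of stability} is
\[
\PoS=\frac{\OPT}{\max\{\DI(A): A\text{ is an equilibrium}\}}.
\]
Every assignment exposes at least two nodes, so $\PoS\le n/2$.

Let $c(A)=c(\co A)$ be the number of edges between $A$ and $\co A$, and let $e(A)$ be the number of edges inside $A$. Recall that $c$ is submodular: $c(A)+c(B)\ge c(A\cap B)+c(A\cup B)$. The \emph{margin} of a node $v\in V$ with respect to $A$ is
\[
m_A(v)=|N(v)\cap A|-|N(v)\setminus A|.
\]
For every $W\subseteq A$ we have
\begin{equation}\label{eq:cut}
c(A\setminus W)-c(A)=\sum_{v\in W}m_A(v)-2e(W).
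\end{equation}
For a set $A$ of any size, we call a member $v$ content if it would be content were $A$ one of the types. This means that $m_A(v)\ge-(1-2\tau)d_v$.

We will use the following fact, whose short proof we include for completeness. It implies that for $\tau\le1/2$ an equilibrium is reached from any assignment after at most $|E|$ profitable swaps.

\begin{lemma}[\citealp{CLM18}]\label{lem:potential}
If $\tau\le1/2$, then every profitable swap strictly decreases $c$.
\end{lemma}

\begin{proof}
Suppose that the agents at $u\in A$ and $v\notin A$ have a profitable swap. Both are discontent, so $m_A(u)\le-1$ and $m_A(v)\ge1$. The swap changes $c$ by $m_A(u)-m_A(v)$, plus $2$ if $u$ and $v$ are adjacent. This is negative unless they are adjacent, $m_A(u)=-1$ and $m_A(v)=1$. In that case the swap exchanges the fractions $\frac{d_u-1}{2d_u}$ and $\frac{d_v-1}{2d_v}$, so it is not profitable.
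\end{proof}

\section{Existence of Integrated Equilibria}\label{sec:main}
This section is devoted to our main result. We have not tried to optimize the constants.

\begin{theorem}\label{thm:main}
Let $\tau<1/2$ and $\eta=1-2\tau$. Every game with $r\ge(20/\eta)^4$ has an equilibrium whose degree of integration is at least $\eta r/15000$. Such an equilibrium can be computed in polynomial time.
\end{theorem}

We first introduce a strengthening of contentment that behaves well under local search. Next, we show in two ways how a set that is slightly too large can be trimmed to an equilibrium. Finally, we carry out the descent.

\subsection{Firm Sets}
A set $A$ is \emph{firm} if $c(A\setminus W)\ge c(A)$ for every $W\subseteq A$ with $|W|\le3$. By~\eqref{eq:cut}, all members of a firm set have non-negative margin. A \emph{weak group} of $A$ is an inclusion-minimal set $W\subseteq A$ with $|W|\le 3$ and $c(A\setminus W)<c(A)$. Thus a set is firm if and only if it has no weak group. A \emph{move} from $A$ either deletes a weak group of $A$ or adds a weak group of $\co A$. Every move decreases $c$.

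\begin{lemma}\label{lem:firm}
The following statements hold.
\begin{itemize}
\item[(i)] If $W$ is a weak group of $D$, and $A\subseteq D$ intersects $W$, then $c(A\setminus W)<c(A)$.
\item[(ii)] The union of two firm sets is firm. If $F$ is firm, then a move from $A$ preserves each of the properties $F\subseteq A$ and $F\cap A=\varnothing$.
\item[(iii)] If $A$ is firm and $U$ is a weak group of $\co A$, then $A\cup U$ is firm.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), submodularity applied to $A$ and $D\setminus W$ gives
\[
c(A)+c(D\setminus W)\ge c(A\setminus W)+c\big(D\setminus(W\setminus A)\big).
\]
Since $W\setminus A$ is a proper subset of $W$, the last term is at least $c(D)$, which exceeds $c(D\setminus W)$.

By (i), a weak group of a set is disjoint from all firm subsets of that set. This gives (ii). It also shows that, in (iii), a weak group $W$ of $A\cup U$ would be contained in $U$. But then $c(A\cup(U\setminus W))<c(A\cup U)<c(A)$, contrary to the minimality of $U$.
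\end{proof}

\subsection{Trimming}
Our first trimming lemma removes only a few nodes, but applies to every firm set of about the right size. It is the reason for allowing groups of three nodes in the definition of firmness.

\begin{lemma}\label{lem:small}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $t\in\{r,n-r\}$, and let $D$ be a firm set with $t\le|D|\le t+6$. Then we can find in polynomial time an equilibrium $S$ with $|S|=t$ such that $D\cup S$ is firm and $|D\cup S|\le t+7$.
\end{lemma}

\begin{proof}
Give each $v\in D$ the budget $b_v=\lfloor(m_D(v)+\eta d_v)/2\rfloor$. The node $v$ stays content if at most $b_v$ of its neighbors are deleted from $D$. Call $v$ \emph{tight} if $b_v=0$. A tight node has margin at most $1$ and degree less than $2/\eta$. By firmness and~\eqref{eq:cut}, two adjacent tight nodes both have margin exactly $1$, and three tight nodes span at most one edge.

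A \emph{chunk} is either a single node of $D$ that has no tight neighbor, or a pair of adjacent tight nodes. The chunks are pairwise disjoint, and no tight node is adjacent to a chunk other than its own. We claim that, for each chunk $Q$, every $v\in D\setminus Q$ has at most $b_v$ neighbors in $Q$. If $v$ has a neighbor in $Q$, then $v$ is not tight, so $b_v\ge1$. If it has two, then $Q\cup\{v\}$ is a triangle, and firmness gives $m_D(v)+2-6\ge0$, so $b_v\ge2$.

Let $\kappa$ be the number of chunks. Every tight node lies in a chunk, and every node of $D$ outside the chunks has a tight neighbor. Hence $|D|\le2\kappa+4\kappa/\eta$, and so $\eta|D|/6\le\kappa\le|D|$. Say that two chunks \emph{conflict} if some node of $D$ with degree less than $14/\eta$ has a neighbor in each. There are at most $98|D|/\eta^2$ conflicting pairs. By Tur\'an's bound, which is attained by the minimum-degree greedy algorithm, we can find at least
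\[
\frac{\kappa^2}{\kappa+196|D|/\eta^2}\ge\frac{\eta^4|D|}{36\cdot197}>6
\]
chunks without conflicts. Delete them from $D$ one at a time, stopping as soon as the remaining set $F$ has at most $t$ nodes. At most seven nodes are deleted. A member of $F$ with degree at least $14/\eta$ has budget at least $7$, and any other member is adjacent to at most one deleted chunk. Thus all members of $F$ are content, and if $|F|=t$ we take $S=F$.

Otherwise $|F|=t-1$, and the last deleted chunk is a pair $\{x,y\}$. The only deleted neighbor of $y$ is $x$, so $m_F(y)=-1$. We distinguish two cases.
\begin{itemize}
\item Some $z\notin F$ has $m_F(z)\ge0$. Then all members of $S=F\cup\{z\}$ are content, so $S$ is an equilibrium. If $z\in D$, we are done. Otherwise, we check that $D'=D\cup\{z\}$ is firm. Let $W\subseteq D'$ with $|W|\le3$. If $z\notin W$, then $c(D'\setminus W)\ge c(D')$ by~\eqref{eq:cut}, because adding $z$ to $D$ decreases no margin. If $z\in W$, then $c(D'\setminus W)\ge c(D)\ge c(D')$, because $m_D(z)\ge m_F(z)\ge0$.
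\item Every $z\notin F$ has $m_F(z)\le-1$. Take $S=F\cup\{y\}\subseteq D$. The only member of $S$ that may be discontent is $y$. Swapping it with $z\notin S$ changes $c$ by $m_F(y)-m_F(z)\ge0$. By Lemma~\ref{lem:potential}, $S$ is an equilibrium. \qedhere
\end{itemize}
\end{proof}

The second trimming lemma requires a small boundary. In return, it can remove linearly many nodes, all of which become exposed.

\begin{lemma}\label{lem:bulk}
Let $\tau<1/2$ and $\eta=1-2\tau$. Let $K$ be a firm set with $|\partial K|\le\eta|K|/12$, and let $\ell$ be an integer with $0\le\ell\le\eta|K|/2500$. Then we can find in polynomial time a set $S\subseteq K$ of size $|K|-\ell$ such that all members of $S$ are content and $\DI(S)\ge\max\{\ell,\DI(K)\}$. If $K=V$, the same conclusion holds for all $\tau\le1/2$ and $0\le\ell\le n/2500$.
\end{lemma}

\begin{proof}
This time, use the budgets $b_v=\lfloor d_v/2\rfloor$ for $v\in K\setminus\partial K$ and $b_v=\lfloor\eta d_v/2\rfloor$ for $v\in\partial K$. Call a set $W\subseteq K\setminus\partial K$ \emph{safe} if every $v\in K$ has at most $b_v$ neighbors in $W$. If $W$ is safe, then all members of $S=K\setminus W$ are content, and every node of $W$ has a neighbor in $S$. Moreover, every edge between $K$ and $\co K$ also runs between $S$ and $\co S$. Hence $\DI(S)\ge\max\{|W|,\DI(K)\}$. Subsets of safe sets are safe, so it suffices to find a safe set of size at least $\eta|K|/2500$.

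A \emph{candidate} is a node of $K\setminus\partial K$ none of whose neighbors has budget $0$. A node with budget $0$ either lies in $\partial K$ and has degree less than $2/\eta$, or is a leaf of $G$ in $K\setminus\partial K$. The set $\partial K$ and the neighbors of nodes of the first kind account for at most $(1+2/\eta)|\partial K|\le|K|/4$ nodes. The neighbors of nodes of the second kind account for at most $|K|/2$ nodes, since each of them is a non-leaf with a leaf of its own in $K$. So there are at least $|K|/4$ candidates.

Select every candidate independently with probability $p=\eta/312$. An \emph{overload} is a node $v\in K$ together with a set of $b_v+1$ selected neighbors of $v$. There is no overload at $v$ if $b_v=0$. Otherwise, the expected number of overloads at $v$ is at most
\[
\binom{d_v}{b_v+1}p^{b_v+1}\le\left(\frac{3pd_v}{b_v+1}\right)^{b_v+1}\le
\begin{cases}(6p)^2&\text{if }v\notin\partial K,\\ (6p/\eta)^2&\text{if }v\in\partial K.\end{cases}
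\]
The expected total is therefore at most $36p^2|K|\big(1+\frac1{12\eta}\big)\le39p^2|K|/\eta=p|K|/8$. Hence, for some outcome, the number of selected nodes exceeds the number of overloads by at least $p|K|/8\ge\eta|K|/2500$. The method of conditional expectations finds such an outcome in polynomial time. Discarding one selected node from each overload leaves a safe set.

If $K=V$, then $\partial K=\varnothing$, and deleting a safe set leaves all margins non-negative. The same calculation then applies with $1$ in place of $\eta$.
\end{proof}

\subsection{The Descent}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j=\lceil\eta r/15000\rceil$. Since $\eta r\ge160000$, we have $j\ge11$ and $5j\le\eta r/2500$. Assume, for the sake of contradiction, that
\begin{equation}\label{eq:assume}
\DI(S)<j\quad\text{for every equilibrium }S.
\end{equation}
We begin with two consequences of this assumption. In both, $t$ is either $r$ or $n-r$.

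\begin{lemma}\label{lem:gap}
Assume~\eqref{eq:assume}. If $K$ is firm, $t\le|K|\le t+5j$ and $|\partial K|\le3j$, then $|K|<t+j$ and $\DI(K)<j$.
\end{lemma}

\begin{proof}
Since $|K|\ge r$, Lemma~\ref{lem:bulk} applies with $\ell=|K|-t$. It gives an equilibrium whose degree of integration is at least $\max\{|K|-t,\DI(K)\}$.
\end{proof}

\begin{lemma}\label{lem:closure}
Assume~\eqref{eq:assume}. Every firm set $D$ with $t\le|D|\le t+6$ is contained in a set $D^*$ such that $D^*$ and its complement are firm, $|D^*|<t+j$, and $\DI(D^*)<j$.
\end{lemma}

\begin{proof}
Let $S$ be the equilibrium given by Lemma~\ref{lem:small}. Starting from $D\cup S$, add weak groups of the complement for as long as possible, and let $D^*$ be the final set. Its complement is firm. Every set $K$ in this sequence is firm by Lemma~\ref{lem:firm}(iii), and since it contains $S$, it satisfies $|\partial K|\le|\partial S|+|K\setminus S|<j+|K|-t$. The first set has at most $t+7<t+j$ nodes. If one set has fewer than $t+j$ nodes, then the next has at most $t+j+2$ nodes and a boundary of at most $3j$ nodes, so by Lemma~\ref{lem:gap} it too has fewer than $t+j$ nodes. Thus $|D^*|<t+j$, and Lemma~\ref{lem:gap} also gives $\DI(D^*)<j$.
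\end{proof}

\noindent{\bf A local search.}
A \emph{state} is a set $A$ with $r-6\le|A|\le r+6$. Consider the following rule, with ties broken in a fixed way: if $|A|\ge r$, delete a weak group of $A$, and if $|A|<r$, add a weak group of $\co A$. The rule leads from states to states and decreases $c$. Starting from $A$, it therefore stops at some state $T=T(A)$, where the required weak group does not exist.

If $|T|\ge r$, then $T$ is firm, and we let $P(A)=T^*$ be the set constructed in Lemma~\ref{lem:closure} for $t=r$. If $|T|<r$, then $\co T$ is firm, and we let $P(A)$ be the complement of the set $(\co T)^*$ constructed for $t=n-r$. In both cases $P=P(A)$ depends only on $T$, and has the following properties:
\begin{itemize}
\item[(P1)] $P$ is firm and $|\partial P|<j$;
\item[(P2)] $P$ and $T$ differ in fewer than $j$ nodes;
\item[(P3)] $P\cap T$ is firm, and $r-j<|P\cap T|\le r+6$.
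\end{itemize}
For (P3), note that $P\cap T$ equals $T$ in the first case and $P$ in the second.

\medskip
\noindent{\bf Near and far states.}
Fix a state $A_0$, and for each state $A$ define
\[
g(A)=|P(A)\cup P(A_0)|-r.
\]
By (P1) and Lemma~\ref{lem:firm}(ii), this union is firm and its boundary has fewer than $2j$ nodes. Lemma~\ref{lem:gap} shows that either $g(A)<j$ or $g(A)>5j$. We call $A$ \emph{near} in the first case and \emph{far} in the second.

The state $A_0$ is near, since $|P(A_0)|<r+j$. To find a far state, let $F=P(A_0)\cap T(A_0)$. Since $n\ge2r$ and $|F|\le r+6$, there is a state $A_1$ that is disjoint from $F$. As $F$ is firm, $T(A_1)$ is also disjoint from $F$. By (P3), the set $P(A_1)\cup P(A_0)$ contains two disjoint sets with more than $r-j$ nodes each. Hence $g(A_1)>r-2j\ge j$, so $A_1$ is far.

Two states are \emph{linked} if one contains the other and they differ in at most three nodes. A \emph{border pair} is a pair of linked states, one near and one far. We can pass from $A_0$ to $A_1$ through states by adding or deleting one node at a time, so a border pair exists. The \emph{height} of a pair $A,A'$ with $c(A)\ge c(A')$ is $(c(A),c(A'))$, and heights are compared lexicographically. There are finitely many heights, so the next lemma gives the desired contradiction.

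\begin{lemma}\label{lem:descent}
Assume~\eqref{eq:assume}. For every border pair there is a border pair of smaller height.
\end{lemma}

\begin{proof}
Let $A,A'$ be a border pair with $c(A)\ge c(A')$, and suppose first that $|A|\ge r$. The set $D=A\cup A'$ is one of the two states, so $r\le|D|\le r+6$.

We claim that $D$ is not firm. Otherwise, Lemma~\ref{lem:closure} gives a set $D^*\supseteq D$ with fewer than $r+j$ nodes and a firm complement. By Lemma~\ref{lem:firm}(ii), both $T(A)$ and $T(A')$ lie in $D^*$. Each of them has at least $r-6$ nodes, so each has fewer than $j+6$ nodes outside the other. By (P2), each of $P(A)$ and $P(A')$ has fewer than $3j+6\le4j$ nodes outside the other. Thus $|g(A)-g(A')|<4j$, which is impossible for a border pair.

So $D$ has a weak group $W$. We distinguish two cases.
\begin{itemize}
\item $W\cap A=\varnothing$. Then $D=A'$, and the state $B=A'\setminus W$ satisfies $A\subseteq B\subseteq A'$ and $c(B)<c(A')$. One of the pairs $A,B$ and $B,A'$ is a border pair, and both have smaller height than $A,A'$.

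\item $W\cap A\ne\varnothing$. By Lemma~\ref{lem:firm}(i), $A$ is not firm. Let $U$ be the weak group that the rule deletes from $A$, so that $g(A\setminus U)=g(A)$. Consider the sequence
\[
A\setminus U,\qquad A\setminus(U\cup W),\qquad A\setminus W,\qquad A'\setminus W,\qquad A'.
\]
All five sets are states, because $|A|\ge r$ and $|A'|\ge r-3$. Consecutive sets are linked, and one end of the sequence is near while the other is far. Hence some two consecutive sets, necessarily distinct, form a border pair. By the choice of $U$ and Lemma~\ref{lem:firm}(i), each of the first three sets has a cut smaller than $c(A)$, and the fourth set either equals $A'$ or has a cut smaller than $c(A')$. So every consecutive pair of distinct sets has smaller height than $A,A'$.
\end{itemize}

If $|A|<r$, apply the same argument to $\co A$ and $\co{A'}$, with $n-r$ in place of $r$. Indeed, $|\co A|\ge n-r$, the complements of states are the sets whose size is within $6$ of $n-r$, and the rule at $A$ deletes a weak group from $\co A$. Taking complements preserves cuts, links and symmetric differences.
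\end{proof}

\noindent{\bf Running time.}
We used~\eqref{eq:assume} only for equilibria that are produced by Lemmas~\ref{lem:small} and~\ref{lem:bulk}. The algorithm follows the proof, constructs the corresponding equilibrium whenever Lemma~\ref{lem:gap} or Lemma~\ref{lem:closure} is invoked, and stops as soon as one of these equilibria exposes at least $j$ nodes. A weak group can be found by trying all sets of at most three nodes, and any sequence of moves has length at most $|E|$. Hence it takes polynomial time to classify a state as near or far, to find the first border pair, and to carry out Lemma~\ref{lem:descent}. There are at most $(|E|+1)^2$ heights, so the algorithm stops after polynomially many steps.
\end{proof}

\section{Integration Price of Stability}
We now compare the equilibria found above with the most integrated assignment. The next theorem places no restriction on the population, and it includes the threshold $1/2$.

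\begin{theorem}\label{thm:pos}
There is an absolute constant $C$ such that every game with $\tau\le1/2$ satisfies
\[
\PoS\le\max\left\{\min\left\{\frac nr,\,\Delta+1\right\},\ \frac{C}{\eta^4}\right\},
\qquad\text{where}\quad\eta=\max\left\{1-2\tau,\ \frac1{\Delta+1}\right\}.
\]
If $n\ge C/\eta^4$, then the term $C/\eta^4$ in the bound can be replaced by $C/\eta$. An equilibrium that meets these bounds can be computed in polynomial time.
\end{theorem}

\begin{proof}
A fraction below $1/2$ is at most $\frac12-\frac1{2\Delta}$. Hence all thresholds between $\frac12-\frac1{2(\Delta+1)}$ and $\frac12$ lead to the same profitable swaps, and we may assume that $\eta=1-2\tau>0$. Every exposed agent is red or has a red neighbor, so $\OPT\le\min\{n,(\Delta+1)r\}$. Let $C=2500\cdot20^4$.

If $r\le n/2500$, then Lemma~\ref{lem:bulk} with $K=V$ and $\ell=r$ gives an equilibrium that exposes at least $r$ agents, so $\PoS\le\min\{n/r,\Delta+1\}$. If $r>n/2500$ and $n\ge C/\eta^4$, then Theorem~\ref{thm:main} applies, and $\PoS\le15000\,n/(\eta r)\le C/\eta$. Finally, if $n<C/\eta^4$, then any equilibrium meets the bound, and Lemma~\ref{lem:potential} provides one.
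\end{proof}

In particular, for fixed $\tau<1/2$ the integration price of stability of balanced games is bounded by a constant. Also, for all $\tau\le1/2$ and all populations it is $O(\Delta)$ once $n\ge C(\Delta+1)^4$. Neither the dependence on $n/r$ and $\Delta$ nor the dependence on $\eta$ can be removed.

\begin{theorem}\label{thm:lower}
The following lower bounds hold.
\begin{itemize}
\item[(i)] For all $\tau\le1/2$ and all integers $r\ge\Delta\ge3$, there is a game with maximum degree $\Delta$ and $n/r=\Delta-1$ in which $\PoS\ge\tau(\Delta-1)/5$.
\item[(ii)] For every odd $k\ge5$ and every $\tau$ with $\frac12-\frac1{k-1}<\tau\le\frac12$, there is a balanced game with $n=2k$ and $\Delta=k$ in which $\PoS=k$.
\end{itemize}
\end{theorem}

\begin{proof}
In both parts an equilibrium exists by Lemma~\ref{lem:potential}.

\medskip
\noindent{\bf Part (i).}
Take a cycle of $r$ hubs and attach $\Delta-2$ leaves to each. Placing the red agents on the hubs exposes all $n=r(\Delta-1)$ agents. Now consider an equilibrium. Every exposed node is a hub, a red leaf, or a blue leaf of a red hub, and there are at most $2r$ nodes of the first two kinds.

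Suppose that some red hub $h$ has a blue leaf. Then every other red hub is content. Otherwise, its occupant could swap with that leaf and obtain the fraction $1$, while the fraction of the blue agent would become positive. A content red hub has at least $\tau\Delta$ red neighbors, and each node is adjacent to at most two hubs. So there are at most $2r/(\tau\Delta)$ red hubs besides $h$. In total, at most $2r+\Delta+2r/\tau\le5r/\tau$ agents are exposed.

\medskip
\noindent{\bf Part (ii).}
Join two cliques of size $k$ by a single edge. Placing both types in both cliques exposes all $2k$ agents. In an equilibrium, we may assume that the first clique contains $a\le(k-1)/2$ red agents. Then the second contains $a$ blue agents.

If $a\ge2$, choose a red agent in the first clique and a blue agent in the second, neither of them on the joining edge. Both have the fraction $\frac{a-1}{k-1}\le\frac12-\frac1{k-1}<\tau$, and a swap raises it to $\frac{k-a}{k-1}$. If $a=1$, the two agents in question have fractions at most $1/k<\tau$, and a swap raises both to at least $1-1/k$. Hence $a=0$, and exactly two agents are exposed.
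\end{proof}

By part (ii), the worst-case integration price of stability of balanced games is at least $\frac{2}{1-2\tau}-1$ for $1/4<\tau<1/2$, and it reaches $n/2$ at $\tau=1/2$.

\section{Intolerant Agents}
At $\tau=1/2$, a bound on the degrees was enough to guarantee an integrated equilibrium. Above $1/2$, it does not even guarantee an equilibrium.

\begin{theorem}\label{thm:intolerant}
For every $\tau\in(1/2,1]$ there are constants $\Delta_\tau$ and $C_\tau$, and two infinite families of balanced games with maximum degree at most $\Delta_\tau$, such that
\begin{itemize}
\item[(i)] no game in the first family has an equilibrium, and
\item[(ii)] every game in the second family has an equilibrium, all its equilibria have degree of integration at most $C_\tau$, and $\PoS\ge n/(2C_\tau)$.
\end{itemize}
\end{theorem}

\begin{proof}
We use a divisibility obstruction to force almost all agents of one type to have fractions bounded away from $1/2$ from above. On an expander, such a type must occupy either very few nodes or clearly more than half of them.

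Fix an odd integer $s\ge7$ with $\frac12+\frac2s\le\tau$, and let
\[
\eps=\frac1{8s},\qquad\rho_1=\frac12+\frac2s,\qquad\rho_2=\frac12+\frac1{2s}.
\]
For every prime $q-1\equiv1\pmod 4$, there are arbitrarily large simple $q$-regular graphs in which all adjacency eigenvalues, apart from one copy of $q$, have absolute value at most $2\sqrt{q-1}$ \citep{LPS88}. Fix such a $q\ge16/\eps^2$, and note that $s/q\le\eps$. Let $H$ be one of these graphs, let $\mu$ be its number of nodes, and let $M$ be its adjacency matrix divided by $q$. On vectors whose entries sum to zero, $M$ has operator norm at most $\eps/2$. In particular, $H$ is connected and not bipartite. Below, $\mu$ is sufficiently large, and \emph{bounded} means bounded in terms of $s$ and $q$.

A \emph{town} is the following graph. For each node $h$ of $H$, it has a \emph{hub} $x_h$ with $s$ leaves, and $s$ \emph{blocks}. A block is a clique of size $s+1$ that consists of $s$ \emph{core nodes} and one \emph{follower}. Each of the $s^2$ core nodes that belong to $h$ is also adjacent to the hubs $x_{h'}$, for all neighbors $h'$ of $h$ in $H$. A town is connected and has $\nu=(s+1)^2\mu$ nodes. Its followers have degree $s$, its core nodes have degree $q+s$, and its hubs have degree $qs^2+s$.

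The topology $G_1$ consists of a town and $s+1$ extra leaves, all attached to one hub, which we call the \emph{gate}. The topology $G_2$ consists of $G_1$ and a second town, one of whose hubs is joined to the gate. Both have bounded degree. In the balanced games on $G_1$ and $G_2$, the number of agents of each type is
\[
\frac\nu2+\frac{s+1}2\qquad\text{and}\qquad\nu+\frac{s+1}2,
\]
respectively. Since $s+1$ is even, both numbers are congruent to $(s+1)/2$ modulo $s+1$.

Given an assignment, call a type \emph{$\rho$-strong} if at most $q+s$ of its agents have a fraction below $\rho$.

\begin{lemma}\label{lem:parity}
In every equilibrium on $G_1$ or $G_2$, one of the following holds:
\begin{itemize}
\item[(a)] some type is $\rho_1$-strong;
\item[(b)] some type is $\rho_2$-strong, every leaf has the type of its hub, and all blocks but one are monochromatic.
\end{itemize}
\end{lemma}

\begin{proof}
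Let $\rho\in\{\rho_1,\rho_2\}$, and suppose that the agent at some node $v$ other than a hub has a fraction of at most $1-\rho$. Any agent of the other type who is not adjacent to $v$ and has a fraction below $\rho$ could profitably swap with her. Since $d_v\le q+s$, the other type is $\rho$-strong.

Suppose that (a) fails. By the observation above, every agent who is not at a hub has a fraction greater than $1-\rho_1$, which is positive. So every leaf has the type of its hub, and in every block that is not monochromatic both types occur among the core nodes. The core nodes of such a block have the same closed neighborhood. Hence the red ones have a common fraction $\alpha$, the blue ones have a common fraction $\beta$, and $\alpha+\beta=1-\frac1{q+s}$. Both fractions exceed $1-\rho_1$, so both are below $\rho_1\le\tau$, and these agents are discontent.

If there were a second such block, with fractions $\alpha'$ and $\beta'$, then $\alpha+\beta'<1$ or $\alpha'+\beta<1$. There are no edges between blocks, so this would give a profitable swap. Thus at most one block is not monochromatic.

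Each monochromatic block, and each hub together with all its leaves, contributes a multiple of $s+1$ to the number of red agents. Therefore exactly one block is not monochromatic, and it contains $(s+1)/2$ agents of each type. Its follower has the fraction $\frac{s-1}{2s}=1-\rho_2$, so the observation above gives (b).
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $\rho\in\{\rho_1,\rho_2\}$, and let $A$ be the set of nodes occupied by a $\rho$-strong type. In each town, either $A$ contains a bounded number of nodes, or it contains at least a $(\rho-2\eps)$-share of the hubs and at least a $(\rho-2\eps)$-share of the core nodes.
\end{lemma}

\begin{proof}
Fix a town. Let $y_h$ be $1$ if $x_h\in A$ and $0$ otherwise, and let $z_h$ be the share of the core nodes of $h$ that lie in $A$. Call $h$ \emph{exceptional} if $x_h$ has a neighbor outside the town, or if $x_h$ or a core node of $h$ is a member of $A$ with a fraction below $\rho$. At most $b=q+s+1$ nodes of $H$ are exceptional.

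Let $h$ be any other node. If $z_h>0$, then counting the neighbors in $A$ of a core node gives $q(My)_h+s\ge\rho q$, so $(My)_h\ge\rho-\eps$. If $y_h>0$, then counting those of $x_h$ gives $qs^2(Mz)_h+s\ge\rho qs^2$, so $(Mz)_h\ge\rho-\eps$.

Every vector $w\in[0,1]^\mu$ with mean $\bar w$ satisfies
\[
\sum_h\big((Mw)_h-\bar w\big)^2\le\frac{\eps^2}4\sum_h(w_h-\bar w)^2\le\frac{\eps^2}4\,\mu\bar w.
\]
So if $\bar w\le\rho-2\eps$, then at most $\mu\bar w/4$ nodes $h$ have $(Mw)_h\ge\rho-\eps$. Consequently,
\[
\bar y\le\rho-2\eps\ \Longrightarrow\ \bar z\le\frac b\mu+\frac{\bar y}4,
\qquad\qquad
\bar z\le\rho-2\eps\ \Longrightarrow\ \bar y\le\frac b\mu+\frac{\bar z}4.
\]
For $\mu\ge4b$, the conclusion of either implication implies the hypothesis of the other, since $\rho-2\eps>1/2$. Hence, if one of the two means is below $\rho-2\eps$, then both conclusions hold, and $\mu(\bar y+\bar z)\le8b/3$. In this case $A$ contains a bounded number of hubs and core nodes of the town. Apart from at most $q+s$ nodes, every leaf or follower of the town that lies in $A$ is adjacent to one of them. The lemma follows because the degrees are bounded.
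\end{proof}

Now consider an equilibrium on $G_1$ or $G_2$, and let $A$ be the set of nodes occupied by the strong type of Lemma~\ref{lem:parity}. Take a town in which the second alternative of Lemma~\ref{lem:expansion} holds. In case (a), the number of core nodes of this town that lie in $A$ is at least
\[
(\rho_1-2\eps)\frac{s^2}{(s+1)^2}\,\nu\ge\Big(\frac12+\frac7{4s}\Big)\Big(1-\frac2s\Big)\nu\ge\Big(\frac12+2\eps\Big)\nu,
\]
where we used $s\ge7$. In case (b), we have $\rho_2-2\eps=\frac12+2\eps$, and $A$ contains the leaves of all its hubs and, with one exception, every block that it meets. So in both cases,
\begin{equation}\label{eq:dichotomy}
\text{each town contains either boundedly many or at least $\big(\tfrac12+2\eps\big)\nu-(s+1)$ nodes of $A$.}
\end{equation}

\noindent{\bf Part (i).}
On $G_1$, the number of nodes of $A$ in the town is within $s+1$ of $\nu/2$. For large $\mu$ this contradicts~\eqref{eq:dichotomy}, so there is no equilibrium.

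\medskip
\noindent{\bf Part (ii).}
On $G_2$, place the red agents on the first town and on half of the extra leaves. The only red agent with a blue neighbor is the one at the gate, and any swap with a blue agent would give her the fraction $0$. So this assignment is an equilibrium.

In an arbitrary equilibrium we have $|A|=\nu+(s+1)/2$. For large $\mu$, the second alternative of~\eqref{eq:dichotomy} therefore cannot hold in both towns. Thus $A$ contains a bounded number of nodes of one town, and hence misses a bounded number of nodes of the other. Every edge between the types is incident to one of these nodes or to the gate, so $\DI(A)$ is at most a constant $C_\tau$. On the other hand, a uniformly random assignment gives different types to the endpoints of any given edge with probability at least $1/2$. Hence $\OPT\ge n/2$.
\end{proof}

\section{Conclusions and Open Problems}
For two types of strategic agents, the value $1/2$ separates two kinds of segregation. Below it, every connected topology has an equilibrium in which the number of exposed agents is proportional to the size of the minority, so complete segregation of a large population is only one of several stable outcomes. Above it, almost complete segregation can be the only stable outcome, even when neighborhoods have bounded size. Our positive results concern the existence and computation of integrated equilibria. They do not say that uncoordinated swaps are likely to reach one.

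Two quantitative questions remain. Over balanced games of all sizes, the worst-case integration price of stability lies between $\Omega(1/\eta)$ and $O(1/\eta^4)$, where $\eta=1-2\tau$, and we do not know the right exponent. Also, our lower bound for balanced games uses only $O(1/\eta)$ nodes, so it is possible that an absolute constant suffices once $n$ is large in terms of $\tau$.

Our proof uses the cut function as a potential, and it uses the symmetry between the two types. New ideas seem to be needed for three or more types, and for stubborn agents who never move. It would also be interesting to know whether tolerant agents can always be integrated with respect to more demanding indices, for instance by requiring every district of a given partition to reflect the composition of the whole population.

\end{document}
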